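# Active Sequential Hypothesis Testing: Delay Moments of Growing Order and Small Exponential Moments

Claude

*Autonomous unpublished manuscript*

***Abstract*—A controller with finitely many actions must identify one of finitely many hypotheses, with every error probability at most $1/L$. Vaidhiyan, Arun and Sundaresan showed, under a second moment condition and a positivity condition, that Chernoff's *Procedure A* asymptotically minimizes each fixed moment of the delay $\tau$. We assume only that the relative entropies are finite and the hypotheses are distinguishable. We first show that *Procedure A* asymptotically minimizes the $m$-norm of $\tau$ for every order $1\le m=o(\log L)$. For all sufficiently small $s>0$, we then determine the least value of $E[e^{s\tau}]$ to within a power of $\log L$. One policy attains it under all hypotheses, and a logarithmic factor is sometimes necessary. Under a further regularity condition, which holds when Chernoff's game has unique optimal strategies, we determine the least $m$-norm for $m=\rho\log L$ and small $\rho$ to within $O(\log\log L)$ samples. We evaluate the constants for a visual search model.**

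## I. Introduction

In the experiments of Sripati and Olson [1], a subject looks for one odd image among several identical ones, and the response time is compared with the neuronal responses to the two images. Vaidhiyan, Arun and Sundaresan [2] treated the subject as the controller in an active sequential hypothesis testing (ASHT) problem. Their main result [2, Th. 2.5] concerns the delay $\tau$ when the error probabilities are of order $1/L$. For each fixed $m\ge1$, the least value of $(E_i[\tau^m])^{1/m}$ under hypothesis $H_i$ is asymptotic to $(\log L)/D_i$, where $D_i$ is Chernoff's information number, and *Procedure A* attains it. They assume that the log-likelihood ratios have finite second moments, and that each of Chernoff's mixed actions separates every pair of hypotheses.

A fixed moment reflects only the typical search. Searches that are longer by a constant factor have probability at most a negative power of $L$. They become visible when $m$ is of order $\log L$, or when the cost of delay is exponential. We study these criteria and find that both the information number and the optimal policy can change.

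*a) Prior Work:* Chernoff [3] introduced *Procedure A* and proved its optimality for the mean delay under a positivity condition. Nitinawarat, Atia and Veeravalli [4] and Naghshvar and Javidi [5] avoided that condition by adding exploration. Vaidhiyan and Sundaresan [6, Sec. II-C] conjectured that the unmodified procedure does not need it. Keener [7], Lalley and Lorden [8], and recently Peng and Cheng [9] studied lower order terms of the mean delay, which can be of order $\sqrt{\log L}$.

On the exponential scale, Lalitha and Javidi [10] constrained the tail of $\tau$ for two hypotheses without control. Hayashi [11] found the error exponents for two hypotheses with control and a fixed horizon. Kartik, Nayyar and Mitra [12] studied several hypotheses over a fixed horizon. We know of no earlier determination of optimal exponential moments, or of optimal moments of growing order, in the ASHT problem.

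*b) Our contribution:* We assume finite relative entropies and distinguishable hypotheses. The results are stated through a Rényi version $D_i(v)$ of $D_i$, defined in (3), and are collected in Theorem 2.10.

1. *Procedure A* is asymptotically optimal for all orders $1\le m=o(\log L)$. This weakens both assumptions of [2] and proves the conjecture of [6]. Under a mild condition on the noise, the constant $1/D_i$ is unattainable at order $m=\rho\log L$ for every $\rho>0$.
2. For small $v$ and $s=vD_i(v)$, the least value of $E_i[e^{s\tau}]$ lies between $C^{-1}L^v$ and $L^v(\log L)^C$. One policy meets the upper bound for all $i$, and the logarithmic factor cannot always be removed. Under the noise condition, *Procedure A* loses a positive power of $L$.
3. Under a regularity condition and for small $\rho$, the least norm of order $m=\rho\log L$ is
$$\left(\min_{v>0}\frac{\rho\, e^{v/\rho-1}}{vD_i(v)}\right)\log L+O(\log\log L).$$

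We do not treat large $v$ or $\rho$.

Several tools are borrowed. The lower bounds use exponential tilting, as in [11]. Our sampling rule greedily minimizes a moment generating function, as in [12], and is in the spirit of Blackwell's approachability [13]. Converging stopping boundaries appear in Anderson [14]. The logarithmic precision comes from combining these with a covering theorem of Hoffman [15].

*c) Organization:* Sections II-A to II-C give the model, the assumptions and the criteria. Section II-D proves the lower bounds. Sections II-E and II-F prove the upper bounds and the main theorem, and Section II-G examines its sharpness. Section III treats visual search.

## II. The ASHT Problem

### A. Basic Notation

There are hypotheses $H_1,\dots,H_M$, with $M\ge2$, and a finite action set $\mathcal A$. Under $H_i$, given the past and the action $A_n=a$, the observation $X_n$ has density $q_i^a$ with respect to a measure $\mu$. A policy chooses the actions, an almost surely finite stopping time $\tau$, and a decision $d$. It may randomize. We write $P_i$ and $E_i$ for probability and expectation under $H_i$, and put
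$$\ell_i(n)=\prod_{l\le n}q_i^{A_l}(X_l),\qquad \Lambda_{ij}(n)=\ell_j(n)/\ell_i(n).$$

Let $\Sigma$ be the probability simplex in $\mathbb R^M$, with vertices $e_1,\dots,e_M$. When $i$ is fixed, $w$ denotes a point of $\Sigma$ with $w_i=0$, and $\bar D_a(w)=\sum_jw_jD(q_i^a\|q_j^a)$. Chernoff's number is the value of a matrix game:
$$D_i=\max_{\lambda\in\mathcal P(\mathcal A)}\min_{j\ne i}\sum_a\lambda(a)D(q_i^a\|q_j^a)=\min_w\max_a\bar D_a(w).\tag{1}$$
Let $\lambda_i$ be any maximizer.

For $u\in\Sigma$, define the logarithmic Hellinger transforms
$$h_a(u)=-\log\int\prod_j(q_j^a)^{u_j}\,d\mu,\qquad h(u)=\max_ah_a(u).\tag{2}$$
The parameters $v>0$ and $\theta\in(0,1)$ are always linked by $\theta=v/(1+v)$. Let $\Sigma_i(\theta)$ be the set of points $u=(1-\theta)e_i+\theta w$, and define
$$r_i(\theta)=\min_{u\in\Sigma_i(\theta)}h(u),\qquad D_i(v)=\frac{r_i(\theta)}{\theta},\qquad s_i(v)=vD_i(v)=\frac{r_i(\theta)}{1-\theta}.\tag{3}$$
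A vector $w$ that attains this minimum is called a *minimizer at $\theta$*. Finally, let
$$q_u^a=e^{h_a(u)}\prod_j(q_j^a)^{u_j},\qquad I_{ja}(u)=D(q_u^a\|q_j^a),\qquad c_i(\theta)=\max_{a,\ u\in\Sigma_i(\theta)}I_{ia}(u).$$

### B. Assumptions

The following hold throughout.

**(A)** $D(q_i^a\|q_j^a)<\infty$ for all $i,j,a$.

**(B)** For all $i\ne j$, some action $a$ has $D(q_i^a\|q_j^a)>0$.

These follow from assumptions (I) and (II) of [2], respectively. By (A), the densities for one action have a common support, over which all integrals are taken. By (B), every $D_i$ is positive.

Two further conditions are used only where they are named.

**(N$_i$)** No variable $\sum_jw_j\log(q_i^a/q_j^a)$ is almost surely a positive constant.

**(R$_i$)** There is a continuous curve $w(\theta)$, defined for small $\theta\ge0$, that is a minimizer at each $\theta>0$ and has the following property. Put $J=\{j:w_j(0)>0\}$ and $\mathcal A_0=\{a:\bar D_a(w(0))=D_i\}$. Then the matrix $(D(q_i^a\|q_j^a))_{j\in J,\,a\in\mathcal A_0}$ has linearly independent columns.

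Lemma 2.2 shows that (R$_i$) holds if both players in (1) have unique optimal strategies. Section III checks both conditions for visual search.

### C. Performance Criterion

Let $\Delta(L)$ be the set of policies with $P_i(d\ne i)\le1/L$ for every $i$. The class used in [2] lies between two such sets whose parameters are constant multiples of $L$, so our asymptotic formulas apply to it too. Put $b=\log L$. We minimize $E_i[e^{s\tau}]$ over $\Delta(L)$, and we also study
$$V_i(m,L)=\inf_{\Delta(L)}\|\tau\|_{i,m},\qquad \|\tau\|_{i,m}=(E_i[\tau^m])^{1/m}.$$
The constant for $m=\rho b$ will be
$$\Gamma_i(\rho)=\min_{v>0}\frac{\rho\,e^{v/\rho-1}}{vD_i(v)}.\tag{4}$$
Constants $C$ may change from line to line. They may depend on the model and on fixed parameters such as $v$ and $\rho$, but not on $L$ or on the competing policy.

***Lemma 2.1:***

(a) Each $h_a$ is concave and continuously differentiable on $\Sigma$, and each $I_{ja}$ is continuous. We have $h_a(u)=\sum_ju_jI_{ja}(u)$, and the derivative of $h_a$ in a direction $z$ with $\sum_jz_j=0$ is $\sum_jz_jI_{ja}(u)$.

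(b) $D_i(v)$ is positive, continuous and nonincreasing, and tends to $D_i$ as $v\downarrow0$. Under (N$_i$) it is strictly decreasing. Also $c_i(\theta)=o(\theta)$.

(c) There is $\theta_0>0$ such that, on $(0,\theta_0]$, each $r_i$ is strictly increasing and $c_i\le r_i/4$. Moreover,
$$h\Big(\sum_i\alpha_iu^{(i)}\Big)\ge\sum_i\alpha_ir_i(\theta_i)\tag{5}$$
whenever $\theta_i\in(0,\theta_0]$, $u^{(i)}\in\Sigma_i(\theta_i)$ and $\alpha\in\Sigma$.

*Proof:* (a) Concavity is Hölder's inequality. By (A), $q_l^a|\log(q_l^a/q_j^a)|$ is integrable for all $l,j$. Hence so is $q_l^a|\log(q_k^a/q_j^a)|$ for all $l,k,j$. Since $\prod_j(q_j^a)^{u_j}\le\sum_lq_l^a$, dominated convergence gives continuity and permits differentiation under the integral. The two formulas follow from the definition of $q_u^a$.

(b) By the weighted AM–GM inequality and (B), $h\ge0$, with equality only at the vertices. So $D_i(v)>0$, and continuity follows from (a).

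Let $\phi_{a,w}(t)=h_a((1-t)e_i+tw)$. This function is concave and vanishes at $0$, so $\phi_{a,w}(t)/t$ is nonincreasing. Under (N$_i$) it is either strictly concave or identically zero, which gives the strict monotonicity of $D_i(v)$. By (a), $\phi'_{a,w}(t)\to\bar D_a(w)$ as $t\downarrow0$, uniformly in $w$. With (1), this gives $D_i(v)\to D_i$. It also gives $c_i(\theta)=o(\theta)$, because $I_{ia}=\phi_{a,w}(\theta)-\theta\phi'_{a,w}(\theta)$.

(c) Let $D_*=\min_iD_i$. Choose $t_0\le1/4$ such that $|\phi'_{a,w}-\bar D_a(w)|\le D_*/4$ on $[0,t_0]$ for all $i,a,w$. If $\theta\le t_0$ and $a$ maximizes $\phi_{a,w}(\theta)$, then $\bar D_a(w)\ge\phi_{a,w}(\theta)/\theta\ge3D_*/4$. Thus $\phi'_{a,w}\ge D_*/2$ on $[0,t_0]$, and
$$r_i(t)\ge r_i(\theta)+(t-\theta)D_*/2,\qquad 0<\theta\le t\le t_0.\tag{6}$$
Let $\kappa=\min\{h(u):\max_ju_j\le1-t_0\}>0$. Take $\theta_0\le t_0$ so small that $c_i\le r_i/4$ and $r_i\le\min(\kappa,D_*/4)$ on $(0,\theta_0]$.

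Put $u=\sum_k\alpha_ku^{(k)}$. If $\max_ju_j\le1-t_0$, then (5) follows from $h(u)\ge\kappa$. Otherwise $u_i=1-t$ for some $i$ and some $t<t_0$. Since $u_i^{(k)}\le1/4$ for $k\ne i$,
$$t\ge\alpha_i\theta_i+\tfrac34(1-\alpha_i)\ge\theta_i+\tfrac12(1-\alpha_i).$$
By (6), $h(u)\ge r_i(\theta_i)+(1-\alpha_i)D_*/4$, which implies (5). ■

We put $v_0=\theta_0/(1-\theta_0)$. By part (b), every sufficiently small $s>0$ equals $s_i(v)$ for some $v\le v_0$. The factor $(\rho/v)e^{v/\rho-1}$ tends to infinity as $v\downarrow0$, equals $1$ at $v=\rho$, and increases afterwards. So the minimum in (4) is attained at some $v\le\rho$, and $\Gamma_i(\rho)\le1/D_i(\rho)$.

***Lemma 2.2:***

(a) Let $w$ be a minimizer at $\theta$, and let $u=(1-\theta)e_i+\theta w$. There is $\lambda\in\mathcal P(\mathcal A)$, supported on $\{a:h_a(u)=r_i(\theta)\}$, such that every $j$ with $w_j>0$ minimizes $\sum_a\lambda(a)I_{ja}(u)$ over $j\ne i$.

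(b) If both optimal strategies in (1) are unique, then (R$_i$) holds.

*Proof:* (a) The one-sided derivative of $h$ from $w$ toward any $w'$ is nonnegative. So $\max_a\sum_j(w'_j-w_j)I_{ja}(u)\ge0$, where the maximum is over the actions with $h_a(u)=r_i(\theta)$. The minimax theorem gives one mixture $\lambda$ of these actions that works for all $w'$.

(b) Let $w^0$ and $\lambda_i$ be the optimal strategies. Every matrix game has a pair of optimal strategies in which the support of each is exactly the set of best replies to the other [16]. By uniqueness, $(w^0,\lambda_i)$ is such a pair. Call the supports $J$ and $\mathcal A_0$, and let $G$ be the corresponding submatrix.

If $Gx=0$, multiplication by $w^0$ gives $D_i\sum_ax_a=0$. Then $\lambda_i+\epsilon x$ is optimal for small $\epsilon$, so $x=0$. The same argument applies to the transpose. Hence $G$ is square and nonsingular.

As $\theta\downarrow0$, every limit of pairs $(w,\lambda)$ from (a) is a saddle point of (1), and so equals $(w^0,\lambda_i)$. Thus, for small $\theta$, every minimizer is supported in $J$ and has $h_a(u)=r_i(\theta)$ for all $a\in\mathcal A_0$. For two minimizers $w,w'$, the mean value theorem gives $(w-w')^{\mathsf T}(G+o(1))=0$, so $w=w'$. The minimizer is therefore unique, hence continuous in $\theta$, and it tends to $w^0$. ■

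### D. Lower Bound

Fix $i$, a point $u=(1-\theta)e_i+\theta w$, a number $\beta>0$, and a policy in $\Delta(L)$. Let $Q$ be the law obtained by running the policy on observations with densities $q_u^a$. Put
$$T=\lfloor\beta b\rfloor,\qquad \sigma=\min(\tau,T),\qquad y_j=\sum_{l\le\sigma}\log\frac{q_u^{A_l}(X_l)}{q_j^{A_l}(X_l)},$$
and let $N_a$ count the uses of action $a$ up to time $\sigma$. On the history up to $\sigma$,
$$dP_j=e^{-y_j}dQ,\qquad \sum_ju_jy_j=\sum_aN_ah_a(u).\tag{7}$$
With $s=s_i(v)$, the second identity becomes
$$\delta:=s\sigma-y_i-vb=(1+v)\sum_aN_a\big(r_i(\theta)-h_a(u)\big)+v\sum_jw_j(y_j-b).\tag{8}$$
If $w$ is a minimizer, each term of the first sum is nonnegative.

***Lemma 2.3:*** Suppose $\beta c_i(\theta)<1$. For large $L$ there is an event $\Omega$ with $Q(\Omega)\ge1/2$ on which:

1. $|y_j-\sum_aN_aI_{ja}(u)|\le C\sqrt b$ for every $j$ with $u_j>0$;
2. $y_i\ge-C$;
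3. if $\tau\le T$, then $d=i$ and $y_j\ge b-C$ for all $j\ne i$.

*Proof:* If $u_j,u_k>0$, then $(q_k^a/q_j^a)^{\pm\epsilon}$ is integrable under $q_u^a$ for $0<\epsilon\le\min(u_j,u_k)$. So, when $u_j>0$, the increments of $y_j$ have bounded conditional variance under $Q$. The difference in item 1 is then a stopped martingale with variance $O(b)$, and Chebyshev's inequality applies. By (7),
$$Q(y_i<-C)\le e^{-C},\qquad Q(\tau\le T,\ d\ne j,\ y_j<b-C)\le e^{b-C}P_j(d\ne j)\le e^{-C}$$
for every $j$. Choose $C$ so that all these exceptional events have total probability at most $1/2$. Outside them, $y_i\le\beta c_i(\theta)b+C\sqrt b<b-C$. Hence $\tau\le T$ forces $d=i$. ■

***Proposition 2.4:*** Let $v\le v_0$, $s=s_i(v)$ and $c=c_i(\theta)$. For large $L$, every policy in $\Delta(L)$ satisfies:

(a) $E_i[\tau]\ge b/D_i-C$;

(b) $E_i[e^{s\tau}]\ge C^{-1}L^v$;

(c) $\|\tau\|_{i,\rho b}\ge b/D_i(v)-C$, for each fixed $\rho>v/(1-c/s)$.

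*Proof:* (a) This is the standard argument; see [17, Lem. 1]. Wald's identity and data processing for the event $\{d=i\}$ give, for $j\ne i$,
$$E_i\Big[\sum_{l\le\tau}D(q_i^{A_l}\|q_j^{A_l})\Big]\ge(1-1/L)b-\log2 .$$
Average over $j$ with an optimal $w$ in (1).

(b) Take a minimizer $w$. Since $(1+v)c<s$, we can choose $\beta$ with $\beta(s-c)>v$ and $\beta c<1$. On $\Omega\cap\{\tau\le T\}$, (8) gives $\delta\ge-C$. On $\Omega\cap\{\tau>T\}$ we have $\delta\ge(s-c)T-vb-C\sqrt b\ge0$. Thus
$$E_i[e^{s\sigma}]=L^vE_Q[e^\delta]\ge\kappa L^v\tag{9}$$
for a constant $\kappa>0$.

(c) In (b) we may also require $\beta\le\rho/s$, so that $m=\rho b\ge sT$. Define $n_0$ by $e^{sn_0}=\kappa L^v/2$. For $n_0\le x\le T$ we have $m\log(x/n_0)\ge m(x-n_0)/T\ge s(x-n_0)$. Hence $e^{s\sigma}\le e^{sn_0}(1+(\sigma/n_0)^m)$. Now (9) yields $\|\tau\|_{i,m}\ge n_0\ge b/D_i(v)-C$. ■

Part (c) need not give the exact constant, because a policy may gain by making the delay under $Q$ longer or shorter. Under (R$_i$) we show that such a change costs more than it gains.

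***Proposition 2.5:*** Assume (R$_i$). For every sufficiently small $\rho>0$ and all large $L$,
$$V_i(\rho b,L)\ge\Gamma_i(\rho)\,b-C.$$

*Proof:* Take $w=w(\theta)$ with $\theta$ small, and write $s=s_i(v)$, $c=c_i(\theta)$ and $I_{ja}=I_{ja}(u)$. By (R$_i$) and continuity, there is $\gamma>0$, independent of $\theta$, such that

- $w_j\ge\gamma$ for $j\in J$;
- $r_i(\theta)-h_a(u)\ge\gamma\theta$ for $a\notin\mathcal A_0$;
- for all $z\in\mathbb R^{\mathcal A}$,
$$\sum_{a\notin\mathcal A_0}|z_a|+\sum_{j\in J}\Big|\sum_aI_{ja}z_a\Big|\ge\gamma\|z\|_1 .\tag{10}$$

*Step 1: choice of $\theta$.* Take $\lambda$ from Lemma 2.2(a). Define $\beta_*$ by $1/\beta_*=\sum_{j,a}w_j\lambda(a)I_{ja}$, which is positive because $c<r_i(\theta)$. Put $n^*=\beta_*\lambda$. Then $n^*$ vanishes outside $\mathcal A_0$, and $\sum_aI_{ja}n^*_a=1$ for $j\in J$. By (10), these equations determine $n^*$, and it is continuous in $\theta$.

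Averaging $h_a(u)=\sum_ju_jI_{ja}$ with respect to $\lambda$ gives $s\beta_*=v+\sum_an_a^*I_{ia}$. Therefore $\rho:=s\beta_*$ satisfies
$$1-c/s\le v/\rho\le1.$$
So $\rho$ is a positive continuous function of $\theta$ that tends to $0$ with $\theta$. It takes every sufficiently small positive value.

*Step 2: the cost of changing the delay.* Put $\eta=\min\{1/2,\gamma^2/(2D_i)\}$ and $\beta=(1+\eta)\beta_*$. Since $c/s\to0$, for small $\theta$ we have
$$\beta c<1,\qquad v/\rho>1-\eta,\qquad (1+\eta)c<s\log(1+\eta).\tag{11}$$
Let $m=\rho b$ and $x=\sigma/(\beta_*b)$, so that $s\sigma=mx$ and $x\le1+\eta$.

Consider the event $\Omega\cap\{\tau\le T\}$. There $\delta\ge-C$ and $y_i\ge-C$, so $mx\ge vb-C$. Hence $x\ge1-\eta$ for large $L$. Next, use (8), Lemma 2.3, and (10) with $z=N-bn^*$:
$$\delta\ge\gamma v\Big(\sum_{a\notin\mathcal A_0}N_a+\sum_{j\in J}|y_j-b|\Big)-C\ge\gamma^2v|\sigma-\beta_*b|-C_1\sqrt b\ge2\eta m|x-1|-C_1\sqrt b ,$$
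where $C_1$ is a constant. The last step uses $s\le vD_i$.

If $\eta m|x-1|\ge C_1\sqrt b$, this gives $\delta\ge m(x-1)^2$. Otherwise $m(x-1)^2$ is bounded and $\delta\ge-C$. Since $x\ge1/2$, in both cases
$$\delta\ge m(x-1)^2-C\ge m(x-1-\log x)-C.$$
By the definition of $\delta$, this is equivalent to
$$\log(\sigma^me^{-y_i})\ge m\log(\beta_*b)-m+vb-C.\tag{12}$$

*Step 3: conclusion.* On $\Omega\cap\{\tau>T\}$, the left side of (12) is at least
$$m\log(\beta_*b)+\beta_*b\,[\,s\log(1+\eta)-(1+\eta)c\,]-C\sqrt b .$$
By (11) and $vb\le m$, inequality (12) holds here too. Hence
$$E_i[\tau^m]\ge E_Q[\sigma^me^{-y_i}]\ge C^{-1}(\beta_*b)^me^{vb-m}.$$
Taking $m$th roots gives $\|\tau\|_{i,m}\ge(\rho/s)e^{v/\rho-1}b-C\ge\Gamma_i(\rho)b-C$. ■

### E. Achievability - Chernoff's Procedure A

We use the likelihood form of the procedure, as in [6].

Policy *Procedure A:* $\pi_{PA}(L)$. At time $n$:

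- Let the leader $k$ be a maximizer of $\ell_k(n)$.
- If $\Lambda_{kj}(n)\le1/((M-1)L)$ for all $j\ne k$, stop and declare $H_k$.
- Otherwise draw $A_{n+1}$ from $\lambda_k$.

A change of measure gives $P_j(d=k)\le1/((M-1)L)$ for $j\ne k$, so the error constraints hold.

***Proposition 2.6:*** For every $\epsilon>0$ there is $C_\epsilon$ such that *Procedure A* satisfies
$$\|\tau\|_{i,m}\le(1+\epsilon)\,b/D_i+C_\epsilon m\qquad\text{for all }i,\ m\ge1,\ L\ge2 .$$

*Proof:* We use only two properties of the procedure, valid for some constant $\gamma\in(0,1]$. The leader has $\ell_k\ge\gamma\max_j\ell_j$, and on $\{\tau>n\}$ some $j\ne i$ has $\Lambda_{ij}(n)\ge\gamma/L$. The posterior form in [2], with a positive prior, also has these properties, so the proof covers it.

Let the sampling continue after $\tau$, and put $S_n(\theta)=\sum_{j\ne i}\Lambda_{ij}(n)^\theta$. For $\theta\in(0,1)$, each term is a $P_i$-supermartingale.

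First take $\theta=1/2$. Since $D_k>0$, for each $j\ne k$ the mixture $\lambda_k$ gives positive mass to an action that separates $k$ from $j$. If the leader is $i$, every term therefore contracts in conditional mean by a fixed factor less than one. If the leader is $k\ne i$, the term with index $k$ contracts in this way, and that term is at least $\sqrt\gamma\,S_n(1/2)/M$. Thus, for some $\kappa>0$,
$$E_i[S_n(1/2)]\le Me^{-\kappa n}.$$

Now let $\theta<1/2$, and define $g=g(\theta)$ by
$$e^{-g}=\max_{j\ne i}\sum_a\lambda_i(a)\,e^{-h_a((1-\theta)e_i+\theta e_j)}.$$
By Lemma 2.1(a), $g/\theta\to D_i$ as $\theta\downarrow0$. When the leader is $i$, $S_n(\theta)$ contracts in conditional mean by the factor $e^{-g}$. When it is not, $\max_{j\ne i}\Lambda_{ij}\ge\gamma$, and so $S_n(\theta)\le M\gamma^{-1/2}S_n(1/2)$. Therefore
$$E_i[S_{n+1}(\theta)]\le e^{-g}E_i[S_n(\theta)]+Ce^{-\kappa n}.$$

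Fix $\theta$ with $g<\kappa$ and $\theta/g\le(1+\epsilon)/D_i$. Iteration gives $E_i[S_n(\theta)]\le Ce^{-gn}$, and Markov's inequality gives $P_i(\tau>n)\le CL^\theta e^{-gn}$. So $\tau$ is stochastically dominated by $(\theta b+C+\xi)/g$, where $\xi$ is a unit exponential variable. Since $\|\xi\|_m\le m$, the bound follows. ■

### F. Achievability - A policy for exponential costs

The next lemma is due to Hoffman [15]. We include a proof for completeness.

***Lemma 2.7:*** If finitely many closed convex sets cover a polytope $\Pi$, then $\Pi$ is covered by finitely many polytopes, each contained in one of the sets.

*Proof:* Work in the affine hull of $\Pi$, of dimension $p\ge1$. Add to the family the closed outer half-spaces of the facets, so that it covers the whole space. Call a set *tame* if it is covered by finitely many polytopes, each inside a member of the enlarged family.

It suffices to show that every point has a tame neighborhood. Then $\Pi$ is tame by compactness. The polytopes inside the added half-spaces miss the interior of $\Pi$, so the others cover that interior and hence $\Pi$.

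Take the point to be the origin. For orthonormal $z_1,\dots,z_k$, and with $t_0=1$, let
$$B_\epsilon(z_1,\dots,z_k)=\Big\{\sum_{l\le k}t_lz_l+y:\ 0\le t_l\le\epsilon t_{l-1},\ \ y\perp z_1,\dots,z_k,\ \ |y|\le\epsilon t_k\Big\}.$$
We show by downward induction on $k$ that this set is tame for some $\epsilon>0$. The case $k=0$ is the claim.

Let $k=p$. For each $l$ and each point $x$, some member contains $x$ and all the points $x+\sum_{j=l}^{l'}\delta_jz_j$, $l\le l'\le p$, for suitable $\delta_j>0$. This is clear for $l=p+1$. To pass from $l+1$ to $l$, apply the statement at the points $x+z_l/n$. One member occurs for infinitely many $n$, and it contains $x$ because it is closed. Taking $l=1$ and $x=0$, one member contains the simplex
$$\Big\{\sum_lt_lz_l:1\ge t_1/\delta_1\ge\dots\ge t_p/\delta_p\ge0\Big\}.$$
This simplex contains $B_\epsilon(z_1,\dots,z_p)$ for small $\epsilon$.

Let $k<p$. Each unit vector $z\perp z_1,\dots,z_k$ has a tame set $B_{\epsilon(z)}(z_1,\dots,z_k,z)$. Finitely many of the open cones $\{y:|y-\langle y,z\rangle z|<\epsilon(z)\langle y,z\rangle\}$ cover the unit sphere of the orthogonal complement. If $\epsilon$ is the least of the corresponding $\epsilon(z)$, the corresponding tame sets cover $B_\epsilon(z_1,\dots,z_k)$. ■

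Fix $v_1,\dots,v_M\in(0,v_0]$, and abbreviate $r_i=r_i(\theta_i)$ and $s_i=s_i(v_i)$. Let $\Pi\subset\mathbb R\times\Sigma$ be the convex hull of the points
$$f_{ij}=\big(r_i,\ (1-\theta_i)e_i+\theta_ie_j\big),\qquad i\ne j.$$
By (5), $\Pi$ is covered by the closed convex sets $U_a=\{(r,u):r\le h_a(u)\}$. Apply Lemma 2.7. Choose finitely many affine functions $g_k$ such that each covering polytope is defined by some of the inequalities $g_k\ge0$. A *cell* is a nonempty set $\{f\in\Pi:\varepsilon_kg_k(f)\ge0\text{ for all }k\}$, where $\varepsilon_k=\pm1$.

Every cell lies in some $U_a$. To see this, take a point in its relative interior and a covering polytope containing that point. Each $g_k$ defining this polytope has one weak sign on the cell and is nonnegative at that point. It is therefore nonnegative on the whole cell.

Let $F$ consist of the vertices of all cells together with the points $f_{ij}$. Rescale the $g_k$ so that every nonzero value $|g_k(f)|$ with $f\in F$ is at least $1$. Put $R=\sum_k|g_k|$ and $p=2+\max_FR$. Fix $\beta>\max_i(1+v_i)/s_i$, and set
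$$T=\lceil\beta b\rceil,\qquad K_i=(MT^pL)^{1+v_i},\qquad \Phi_n(f)=T^{-R(f)}e^{rn}\prod_j\ell_j(n)^{u_j}\quad\text{for }f=(r,u)\in F.$$

Policy $\pi_{\mathbf v}(L)$. At time $n$:

- If some $i$ has $\Lambda_{ij}(n)\le e^{s_in}/K_i$ for all $j\ne i$, stop and declare the first such $H_i$.
- Otherwise choose an action $a$ that minimizes $\sum_{f=(r,u)\in F}\Phi_n(f)\,e^{r-h_a(u)}$.

As before, the analysis lets the sampling continue after $\tau$.

***Proposition 2.8:*** Under this sampling rule, for large $L$, all $i\ne j$ and all $n\le T$,
$$E_i[\Lambda_{ij}(n)^{\theta_i}]\le CT^{p-2}e^{-r_in}.$$

*Proof:* Fix the history at time $n$. We have $\Phi_n(f)=T^{\psi(f)}$, where $\psi$ is a linear function minus $R$. Since $\psi$ is affine on each cell, its maximum $\psi^*$ over $\Pi$ is attained in $F$. Call $f\in F$ *large* if $\psi(f)>\psi^*-1$.

Suppose two large points have $g_k(f)>0>g_k(f')$. At their midpoint, $|g_k|$ is smaller than its average at $f$ and $f'$ by at least $1$. The other terms of $R$ are convex. So $\psi$ exceeds $\psi^*$ at the midpoint, which is impossible. All large points thus lie in one cell, and hence in one set $U_a$.

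For this action, $e^{r-h_a(u)}\le1$ at every large point. Every other point has $\Phi_n(f)\le\Phi_n/T$, where $\Phi_n=\sum_{f\in F}\Phi_n(f)$. The chosen action does at least as well. Writing $\mathcal F_n$ for the history, we obtain
$$E_i\Big[\frac{\Phi_{n+1}}{\ell_i(n+1)}\,\Big|\,\mathcal F_n\Big]=\frac1{\ell_i(n)}\min_a\sum_{f\in F}\Phi_n(f)e^{r-h_a(u)}\le\Big(1+\frac CT\Big)\frac{\Phi_n}{\ell_i(n)} .$$
Since $\Phi_0\le|F|$, it follows that $E_i[\Phi_n/\ell_i(n)]\le C$ for $n\le T$. Keep only the term $f_{ij}$. ■

***Proposition 2.9:*** For large $L$, the policy $\pi_{\mathbf v}(L)$ belongs to $\Delta(L)$, always stops by time $T$, and satisfies $E_i[e^{s_i\tau}]\le L^{v_i}b^C$ for every $i$.

*Proof:* For large $L$ we have $e^{s_iT}\ge K_i$ for all $i$. So a most likely hypothesis meets the stopping condition at time $T$.

On $\{\tau>n\}$, some $j\ne i$ has $\Lambda_{ij}(n)>e^{s_in}/K_i$. Markov's inequality, Proposition 2.8 and the identity $r_i+\theta_is_i=s_i$ give
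$$P_i(\tau>n)\le CT^{p-2}K_i^{\theta_i}e^{-s_in}.$$
Hence, for large $L$,
$$E_i[e^{s_i\tau}]\le1+\sum_{n<T}e^{s_i(n+1)}P_i(\tau>n)\le T^pK_i^{\theta_i}=T^p(MT^pL)^{v_i}.$$
For $j\ne i$, the stopping rule then gives
$$P_j(d=i)=E_i[\Lambda_{ij}(\tau);\,d=i]\le E_i[e^{s_i\tau}]/K_i\le1/(ML).$$
Summing over $i\ne j$ proves the error constraint. ■

***Theorem 2.10:*** Assume (A) and (B). There is $v_0>0$, depending only on the model, such that the following hold as $L\to\infty$.

1. If $1\le m=m(L)=o(\log L)$, then for every $i$,
$$\lim\frac{V_i(m,L)}{\log L}=\lim\frac{\|\tau_{PA}(L)\|_{i,m}}{\log L}=\frac1{D_i},$$
where $\tau_{PA}(L)$ is the delay of *Procedure A*.

2. Fix $v_1,\dots,v_M\in(0,v_0]$ and let $s_i=v_iD_i(v_i)$. Then
$$C^{-1}L^{v_i}\le\inf_{\Delta(L)}E_i[e^{s_i\tau}]\le L^{v_i}(\log L)^C ,$$
and one policy in $\Delta(L)$ meets the upper bound for all $i$.

3. Fix $\rho\in(0,v_0]$. One policy in $\Delta(L)$ has $\|\tau\|_{i,\rho\log L}\le\Gamma_i(\rho)\log L+O(\log\log L)$ for all $i$. If (R$_i$) holds and $\rho$ is sufficiently small, then
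$$V_i(\rho\log L,L)=\Gamma_i(\rho)\log L+O(\log\log L).$$

4. Without (R$_i$), for each $\epsilon\in(0,1)$ and all sufficiently small $\rho>0$,
$$\frac{\log L}{D_i((1-\epsilon)\rho)}-O(1)\le V_i(\rho\log L,L)\le\frac{\log L}{D_i(\rho)}+O(\log\log L).$$
Consequently, under (N$_i$), $\liminf V_i(\rho\log L,L)/\log L>1/D_i$ for every $\rho>0$.

*Proof:* Part 1 follows from Propositions 2.4(a) and 2.6, since $\|\tau\|_{i,m}\ge E_i[\tau]$. Part 2 follows from Propositions 2.4(b) and 2.9.

For part 3, let $v_i\le\rho$ attain the minimum in (4), and use $\pi_{\mathbf v}(L)$. For $m=\rho b$, the inequality $x^m\le(m/(es_i))^me^{s_ix}$ gives
$$\|\tau\|_{i,m}\le\frac{\rho b}{es_i}\exp\Big(\frac{v_ib+C\log b}{\rho b}\Big)=\Gamma_i(\rho)b+O(\log b).$$
Proposition 2.5 gives the matching lower bound.

In part 4, the upper bound follows from $\Gamma_i(\rho)\le1/D_i(\rho)$. The lower bound is Proposition 2.4(c) with $v=(1-\epsilon)\rho$, since $c/s<\epsilon$ for small $\rho$. The last assertion follows from Lemma 2.1(b) and the monotonicity of $V_i$ in $m$. ■

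### G. Sharpness

We first show that part 2 of the theorem requires a policy other than *Procedure A*.

***Proposition 2.11:*** Assume (N$_i$). For each sufficiently small $v>0$ there is $t>v$ such that, for large $L$, *Procedure A* has $E_i[e^{s_i(v)\tau}]\ge C^{-1}L^t$.

*Proof:* Let $s=s_i(v)$, which exceeds $r_i(\theta)$. For small $v$ there is $t\in(\theta,\theta_0]$ with $r_i(t)=s$. By Lemma 2.1(b), $s/t<r_i(\theta)/\theta=s/v$, so $t>v$.

Apply Lemma 2.3 with a minimizer at $t$. Since $c=c_i(t)\le s/4$, we can take $\beta$ with $\beta(s-c)>t$ and $\beta c<1$. On $\Omega\cap\{\tau\le T\}$, the stopping rule gives $y_j-y_i\ge b$ for $j\ne i$, and (7) gives $s\sigma-y_i\ge tb$. On $\Omega\cap\{\tau>T\}$ we have $s\sigma-y_i\ge(s-c)T-C\sqrt b\ge tb$. Thus $E_i[e^{s\sigma}]\ge L^t/2$. ■

Next, the logarithmic factor in part 2 cannot be dropped in general.

***Proposition 2.12:*** There are a Gaussian model with three hypotheses and two actions, and a value $v\le v_0$ for that model, such that for large $L$ every policy in $\Delta(L)$ has
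$$E_3[e^{s_3(v)\tau}]\ge C^{-1}L^v(\log L)^{1+v}.$$

*Proof:* The observations have unit variance. Their means under $(H_1,H_2,H_3)$ are $(1,-\gamma,0)$ for action 1 and $(-\gamma,1,0)$ for action 2. Here $h_a(u)$ is half the variance of the three means under $u$, a polynomial in $(u,\gamma)$. So the constants in the proof of Lemma 2.1 can be chosen uniformly for $\gamma\in[1/2,1]$. Fix $\theta\le\min(\theta_0,1/50)$, and set $\gamma=(2-3\theta)/(2-\theta)\ge1-2\theta$.

Let $r=\theta(1-\theta)/2$ and $w=(1-x,x,0)$. On $\Sigma_3(\theta)$, the function $h_1$ is concave in $x$. It equals $r$ at $x=0$ and at $x=1/2$, and it equals $\gamma^2r$ at $x=1$. The function $h_2$ is its mirror image. Hence $r_3(\theta)=r$ and $s:=s_3(v)=\theta/2$.

Use the setting of Section II-D with $x=1/2$ and $\beta=4$. Put
$$Y_j(n)=e^{rn}\Lambda_{3j}(n)^\theta,\qquad \xi_n=\tfrac12\log\big(Y_1(n)/Y_2(n)\big).$$
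Then $dQ/dP_3=\sqrt{Y_1Y_2}$, so $E_3[Y_1(\sigma)+Y_2(\sigma)]=2E_Q[\cosh\xi_\sigma]$.

Under $Q$ and action 1, the increment $\zeta$ of $\xi$ is a nondegenerate Gaussian variable with $E[e^\zeta]=1$ and $E[e^{-\zeta}]=1+\epsilon$, where $\epsilon=e^{(1-\gamma^2)r}-1>0$. In particular, $E[\zeta]<0$. The drift of $\cosh\xi-\kappa|\xi|$ at $\xi=z$ is
$$\tfrac\epsilon2e^{-z}-\kappa\big(E|z+\zeta|-|z|\big).$$
The bracket is bounded and tends to $E[\zeta]<0$ as $z\to+\infty$. So, for small $\kappa>0$, the drift is bounded below by a positive constant. By symmetry the same is true for action 2. On $\Omega$, either $\sigma=T$ or $s\sigma\ge vb-C$, so $E_Q[\sigma]\ge b/C$. It follows that
$$E_3[Y_1(\sigma)+Y_2(\sigma)]\ge b/C.\tag{13}$$

We may assume $E_3[e^{s\tau}]\le L^vb^2$, since otherwise there is nothing to prove. Let $G=\{\tau\le T,\ d=3\}$. Then $P_3(G^c)\le L^{-1}+CL^{v-2\theta}b^2$. Each step multiplies $Y_j^2$ in conditional mean by at most $e^{2r-\gamma^2\theta(1-2\theta)}\le e^{5\theta^2}$, so $E_3[Y_j(\sigma)^2]\le L^{20\theta^2}$. Since $20\theta^2<2\theta-v<1$, the Cauchy–Schwarz inequality gives $E_3[Y_j(\sigma);G^c]\to0$.

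On $G$, Hölder's inequality gives
$$E_3[Y_j(\sigma);G]\le(E_3[e^{s\tau}])^{1-\theta}P_j(G)^\theta\le(E_3[e^{s\tau}])^{1-\theta}L^{-\theta}.$$
Combine this with (13), and use $1/(1-\theta)=1+v$. ■

## III. An Application to Visual Search

We use the model of [2] with $W\ge4$ locations. Under $H_i$, $i\le W$, image 1 is at location $i$ and image 2 is at every other location. Under $H_{W+i}$ the two images are exchanged. An action inspects one location, and the observation has density $f_1$ or $f_2$ according to the image there.

Assume that $D_{12}=D(f_1\|f_2)$ and $D_{21}=D(f_2\|f_1)$ are positive and finite, so that (A) and (B) hold. Put
$$g_{12}(t)=-\log\int f_1^{1-t}f_2^t\,d\mu,\qquad g_{21}(t)=g_{12}(1-t).$$
We state the result for $i\le W$. For $i>W$, exchange the images.

***Theorem 3.1:*** Let $i\le W$. For sufficiently small $v>0$,
$$D_i(v)=\frac1\theta\,\min_{0\le x\le1}\max\Big\{g_{12}(\theta x),\ g_{21}\Big(\theta\,\frac{W-2-(W-3)x}{W-1}\Big)\Big\}.\tag{14}$$
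Condition (N$_i$) holds. Condition (R$_i$) holds if $(W-1)D_{12}\ne D_{21}$.

*Proof:* Given $w$, let $\omega_a$ be the total weight of the alternatives that differ from $H_i$ at location $a$. Then $h_a(u)=g_{12}(\theta\omega_i)$ for $a=i$, and $h_a(u)=g_{21}(\theta\omega_a)$ for $a\ne i$. For small $\theta$, both functions increase strictly on $[0,\theta]$.

Put $x=\omega_i$. An alternative that differs from $H_i$ at location $i$ differs at one other location at least. An alternative that agrees at $i$ differs at exactly $W-2$ others. Hence
$$\max_{a\ne i}\omega_a\ge\frac{x+(W-2)(1-x)}{W-1}.$$
Equality holds if, for each location $k\ne i$, we give weight $x/(W-1)$ to $H_k$ and weight $(1-x)/(W-1)$ to $H_{W+k}$. This proves (14).

The variables in (N$_i$) are multiples of $\log(f_1/f_2)$, so they are zero or nonconstant.

In (14), one term increases strictly in $x$ and the other decreases strictly. So the minimizing $x(\theta)$ is unique and continuous, with limit
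$$x(0)=\min\Big\{1,\ \frac{(W-2)D_{21}}{(W-1)D_{12}+(W-3)D_{21}}\Big\}.$$
Use the symmetric weights above as the curve $w(\theta)$. Let $z$ be a null vector of the matrix in (R$_i$), extended by zero outside $\mathcal A_0$. Since $x(0)>0$, the rows for $H_k$ give $D_{12}z_i+D_{21}z_k=0$ for all $k\ne i$.

If $(W-1)D_{12}>D_{21}$, then $x(0)<1$, and the rows for $H_{W+k}$ give $\sum_{a\ne i,k}z_a=0$. If $(W-1)D_{12}<D_{21}$, then $x(0)=1$ and $i\notin\mathcal A_0$, so $z_i=0$. In either case $z=0$. ■

As $v\downarrow0$, formula (14) reduces to the value of $D_i$ in [2, Th. 3.1]. For independent Poisson spike trains observed over a slot of length $T_0$, with positive rates $R_1(k)$ and $R_2(k)$ for neuron $k$,
$$g_{12}(t)=T_0\sum_k\big[(1-t)R_1(k)+tR_2(k)-R_1(k)^{1-t}R_2(k)^t\big].$$
The firing rates that determine the neuronal metric of [2] therefore also determine $D_i(v)$ and $\Gamma_i(\rho)$. We have not compared these quantities with behavioral data.
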